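# A short proof of the conditions under which consensus-based Bayesian estimation outperforms local estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $S\ge 2$ identical sensors that observe a common Gaussian vector through a linear model, average their data by consensus, and weight the prior using a guess $S_g\ge 1$ of their number. Varagnolo, Pillonetto and Schenato proved that the resulting error covariance is no larger than that of the optimal local estimator if either the signal-to-noise ratio exceeds $1/(S-1)$ in every output direction or $S_g\le 2S-1$. We give a shorter proof of this theorem under the same hypotheses. It computes the error of one auxiliary estimator in two ways, and needs no diagonalization and no analysis of polynomial roots. The resulting identity also gives a necessary and sufficient condition. Finally, we show by examples that two other bounds in their paper do not hold as printed, and we prove one of them in the norm induced by the prior.

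*Key words:* distributed estimation, Bayesian linear model, consensus, orthogonality principle, wireless sensor networks

## 1 Introduction

Average consensus lets the nodes of a network compute the mean of their data without knowing how many they are. A Bayesian estimator, however, needs this number to balance the mean against the prior. If the nodes guess it badly, cooperation can be worse than working alone. It is therefore natural to ask which guesses are safe.

### 1.1 Literature review

For the linear Gaussian model this question is answered by Theorem 1 of Varagnolo, Pillonetto and Schenato [1]. Earlier versions of the comparison appear in their conference paper [2] and in the thesis [3, Sec. 1.2.4], and we are not aware of a later proof. The proof in [1] expands the two error covariances, diagonalizes them, and reduces the claim to a family of quadratic inequalities in the guess. It then locates the roots of each quadratic, distinguishes two cases according to the leading coefficient, and bounds one root by reflecting the other about the vertex. The same paper treats nonparametric regression, a line continued in [4].

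Related comparisons are classical in statistics. For example, Theobald [5] and Farebrother [6] compare the mean square error matrices of ridge regression and least squares, for a deterministic parameter and a single data set. Linear estimation under a mismatched model is studied, e.g., in [7]. The two tools used below are textbook material [8,9]: the error covariance of a linear estimator with arbitrary gain, and the orthogonality principle.

### 1.2 Contribution

We reprove [1, Theorem 1], the main theorem of [1], with both of its conditions and under its original hypotheses. The new step is to introduce the estimator that applies the *distributed gain* to the *local data*. It differs from the distributed estimator only in the data, and from the local estimator only in the gain. Each of these changes adds an explicit term to the error covariance, and comparing the two terms proves the theorem. No result of [1] is used.

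We also examine the distributed-versus-centralized bounds in [1, Theorem 2] and [1, Proposition 9]. Neither holds exactly as printed, so neither admits a proof at full strength. The proof of Theorem 1 is independent of this discussion.

Section 2 defines the estimators and Section 3 compares them. Section 4 concerns the nonparametric bound, and Section 5 concludes. All proofs are in the Appendix.

## 2 Parametric estimation algorithms

Each of $S\ge2$ sensors measures

$$y_i=Cb+\nu_i,\qquad i=1,\dots,S, \tag{1}$$

where $C\in\mathbb R^{M\times E}$ is known, and $b\sim\mathcal N(0,\Lambda_0)$ and the $\nu_i\sim\mathcal N(0,\sigma^2I)$ are mutually independent. We assume $\Lambda_0>0$ and $\sigma^2>0$, and make no assumption on the rank of $C$. Inequalities between symmetric matrices are in the positive semidefinite order. We set

$$G:=C\Lambda_0C^T,\qquad V:=\operatorname{var}(y_i)=G+\sigma^2I,\qquad \bar y:=\frac1S\sum_{i=1}^S y_i .$$

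### 2.1 Local estimation

By symmetry it suffices to consider the first sensor. Its minimum mean square error estimator and the associated error covariance are

$$b_\ell:=K_\ell\,y_1,\qquad K_\ell:=\Lambda_0C^TV^{-1},\qquad \Lambda_\ell:=\operatorname{var}(b-b_\ell). \tag{2}$$

### 2.2 Distributed and centralized estimation

Given a guess $S_g>0$ of the network size, the distributed estimator of [1] and its error covariance are

$$b_d:=\Big(\frac{\Lambda_0^{-1}}{S_g}+\frac{C^TC}{\sigma^2}\Big)^{-1}\frac{C^T\bar y}{\sigma^2},\qquad \Lambda_d:=\operatorname{var}(b-b_d). \tag{3}$$

The centralized estimator $b_c$ is (3) with $S_g=S$. Since

$$\Big(\frac{\Lambda_0^{-1}}{S_g}+\frac{C^TC}{\sigma^2}\Big)\Lambda_0C^T=\frac{C^T}{\sigma^2}\Big(G+\frac{\sigma^2}{S_g}I\Big),$$

we can also write

$$b_d=K\bar y,\qquad K:=\Lambda_0C^T\Big(G+\frac{\sigma^2}{S_g}I\Big)^{-1}. \tag{4}$$

## 3 Characterization of the distributed estimator

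### 3.1 Distributed versus local estimation

**Theorem 1 ([1])** *Let $S_g\ge1$, and denote by $d_{\min}$ the least eigenvalue of $G$. Then $\Lambda_d\le\Lambda_\ell$ whenever*

$$\text{(a)}\quad \frac{(S-1)\,d_{\min}}{\sigma^2}>1\qquad\text{or}\qquad\text{(b)}\quad S_g\le 2S-1 .$$

In [1] the range $S_g\ge1$ for case (a) is specified just after the statement. Some lower bound is needed, because $b_d\to0$ as $S_g\to0$.

The proof rests on the identity

$$\Lambda_\ell-\Lambda_d=\sigma^2K\Big[\Big(1-\frac1S\Big)I-\Big(1-\frac1{S_g}\Big)^2\sigma^2V^{-1}\Big]K^T. \tag{5}$$

The first term in the bracket is the noise removed by averaging. The second is the price of departing from the local gain, and is a product of two factors that are at most one when $S_g\ge1$. Condition (a) makes the factor $\sigma^2V^{-1}$ small enough, while condition (b) does the same for $(1-1/S_g)^2$.

The identity also identifies all the safe guesses.

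**Corollary 2** *Let $C\neq0$ and $S_g>0$, and let $d_+$ be the least positive eigenvalue of $G$. Then $\Lambda_d\le\Lambda_\ell$ if and only if*

$$\Big(1-\frac1{S_g}\Big)^2\le\Big(1-\frac1S\Big)\Big(1+\frac{d_+}{\sigma^2}\Big). \tag{6}$$

Clearing denominators in (6) gives the quadratic inequality (A.7) of [1] at the eigenvalue $d_+$, so the criterion is implicit there when $G$ is invertible. The corollary adds that zero eigenvalues play no role. In particular, $d_{\min}$ can be replaced by $d_+$ in (a).

**Remark 3** *The proof of Theorem 1 uses only first and second moments, so Gaussianity can be dropped if $b_\ell$ is read as the best linear estimator. Moreover, suppose that consensus is stopped early, and that a node holds $\sum_j w_jy_j$ instead of $\bar y$, with deterministic weights $w_j\ge0$ summing to one. The averaged noise then has covariance $\sigma^2\sum_jw_j^2\,I$. Hence (5) and Theorem 1 hold for that node, with the same proof, when $S$ is replaced by $1/\sum_jw_j^2$.*

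### 3.2 Distributed versus centralized estimation

Theorem 2 of [1] bounds the relative distance between $b_d$ and $b_c$ in the Euclidean norm. The bound is valid in the norm induced by the prior, $\|x\|_0:=(x^T\Lambda_0^{-1}x)^{1/2}$, and hence in the Euclidean norm when $\Lambda_0$ is a multiple of $I$.

**Proposition 4** *If $S,S_g\in[S_{\min},S_{\max}]$ with $S_{\min}>0$, then*

$$\|b_c-b_d\|_0\le\Big(\frac{S_{\max}}{S_{\min}}-1\Big)\|b_d\|_0 . \tag{7}$$

*For general $\Lambda_0$, inequality (7) can fail if $\|\cdot\|_0$ is replaced by the Euclidean norm.*

### 3.3 Numerical example

Take the scalar model of [1, Sec. 3.3], with $\Lambda_0=C=1$ and $S=100$. Condition (6) becomes

$$(1-1/S_g)^2\le0.99\,(1+1/\sigma^2).$$

If $\sigma^2\le99$, every $S_g\ge1$ is safe. Every $S_g\in[1,199]$ is safe at all noise levels, whereas $S_g=200$ fails exactly when $\sigma^2>39600$. Thus $2S-1$ cannot be replaced by $2S$ in (b).

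## 4 The nonparametric on-line bound

Proposition 9 of [1] gives a confidence bound for the distance between two estimates $f_r$ and $f_d$ of an unknown function. Its proof replaces a mean and a variance by Monte Carlo estimates, and concludes only up to that approximation. We show that this qualification cannot be removed.

It suffices to consider one eigenfunction and a known network size, $S_{\min}=S_g=S_{\max}=S$. Sensor $i$ draws a location $x_i$ uniformly from $[0,1]$ and observes a value $y_i$ of the function at $x_i$, corrupted by independent Gaussian noise. Let $(\lambda_1,\phi_1)$ be the leading eigenpair of the kernel and $\gamma>0$ the regularization parameter. Put

$$\kappa:=\frac{\gamma}{S\lambda_1},\qquad z:=\frac1S\sum_i\phi_1(x_i)y_i,\qquad m:=\frac1S\sum_i\phi_1(x_i)^2 .$$

The two estimates are then $f_r=z\phi_1/(\kappa+m)$ and $f_d=z\phi_1/(\kappa+1)$.

In [1, Algorithm 3], sensor $i$ also draws $S$ independent virtual locations, computes from them the analogue $m_i$ of $m$, and sets $d_i:=|1-m_i|/(\kappa+m_i)$. The bound $\bar d(\delta)$ is the empirical mean of the $d_i$ plus $\sqrt{1/\delta-1}$ times their empirical standard deviation. Inequality (60) of [1] is a conditional statement which, after taking expectations, implies

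$$\mathbb P\Big(\frac{\|f_r-f_d\|_{L^2}}{\|f_d\|_{L^2}}\le\bar d(\delta)\Big)\ge1-\delta. \tag{8}$$

**Proposition 5** *There is a Mercer kernel on $[0,1]$ with positive eigenvalues such that, for every $S\ge2$, inequality (8) fails for all sufficiently small $\delta>0$.*

This concerns the exact statement only. It does not contradict the practical accuracy of the bound reported in [1].

## 5 Conclusions

For identical sensors in the linear Gaussian model, the comparison between distributed and local estimation reduces to computing one covariance in two ways. Identity (5) yields both sufficient conditions of [1] and the exact set of safe guesses. We have not given a corrected version of the nonparametric bound, which would have to account for the Monte Carlo error.

## A Appendix

**Proof of Theorem 1:** We compute the covariance of $e:=b-Ky_1$ in two ways.

*Same gain, different data.* Let $\bar\nu$ be the average of the $\nu_i$. By (1) and (4),

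$$e=(I-KC)b-K\nu_1,\qquad b-b_d=(I-KC)b-K\bar\nu .$$

The noises $\nu_1$ and $\bar\nu$ are uncorrelated with $b$, and have covariances $\sigma^2I$ and $\sigma^2I/S$. Hence

$$\operatorname{var}(e)=\Lambda_d+\Big(1-\frac1S\Big)\sigma^2KK^T. \tag{A.1}$$

*Same data, different gain.* By (2) and (4),

$$K_\ell V=\Lambda_0C^T=KV-\Big(1-\frac1{S_g}\Big)\sigma^2K,$$

and therefore

$$e=(b-b_\ell)-(K-K_\ell)y_1=(b-b_\ell)-\Big(1-\frac1{S_g}\Big)\sigma^2KV^{-1}y_1 .$$

The two terms are uncorrelated, since $\operatorname{cov}(b-b_\ell,y_1)=\Lambda_0C^T-K_\ell V=0$. Hence

$$\operatorname{var}(e)=\Lambda_\ell+\Big(1-\frac1{S_g}\Big)^2\sigma^4KV^{-1}K^T. \tag{A.2}$$

Equating (A.1) and (A.2) gives (5), for every $S_g>0$. As $V\ge(\sigma^2+d_{\min})I$, it remains to check that

$$\Big(1-\frac1{S_g}\Big)^2\cdot\frac{\sigma^2}{\sigma^2+d_{\min}}\le1-\frac1S .$$

For $S_g\ge1$ both factors on the left lie in $[0,1]$, so it suffices that one of them be at most $1-1/S$. For the second factor this follows from (a) by clearing denominators. For the first it follows from (b), because

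$$\Big(1-\frac1{S_g}\Big)^2\le\Big(\frac{2S-2}{2S-1}\Big)^2\le\frac{2S-2}{2S-1}\cdot\frac{2S-1}{2S}=1-\frac1S. \qquad\square$$

**Proof of Corollary 2:** Since $\Lambda_0>0$, the matrices $C\Lambda_0$ and $G$ have the same range $R$. This space is invariant under $G$, so it is also the range of $K^T=(G+\sigma^2I/S_g)^{-1}C\Lambda_0$. Thus $\Lambda_d\le\Lambda_\ell$ if and only if the bracket in (5) is positive semidefinite on $R$. Its least eigenvalue on $R$ is

$$1-\frac1S-\Big(1-\frac1{S_g}\Big)^2\frac{\sigma^2}{\sigma^2+d_+},$$

which is nonnegative exactly when (6) holds. $\square$

**Proof of Proposition 4:** Let $u:=b_c-b_d$. As in [1], subtracting the linear systems that define $b_c$ and $b_d$ gives

$$\Big(\Lambda_0^{-1}+\frac{S}{\sigma^2}C^TC\Big)u=\Big(\frac S{S_g}-1\Big)\Lambda_0^{-1}b_d .$$

Multiplying by $u^T$, dropping the nonnegative term containing $C$, and applying the Cauchy–Schwarz inequality, we obtain

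$$\|u\|_0^2\le|S/S_g-1|\,\|u\|_0\,\|b_d\|_0 .$$

Since $|S/S_g-1|\le S_{\max}/S_{\min}-1$, this proves (7).

For the Euclidean norm, take $S=S_{\max}=2$, $S_g=S_{\min}=1$, $\sigma^2=4$ and

$$\Lambda_0^{-1}=\begin{bmatrix}5&3\\3&2\end{bmatrix},\qquad C=\begin{bmatrix}2&1\\1&0\end{bmatrix},\qquad \bar y=\begin{bmatrix}23\\-7\end{bmatrix}.$$

Then (3) reads

$$\begin{bmatrix}25&14\\14&9\end{bmatrix}b_d=\begin{bmatrix}39\\23\end{bmatrix}=\begin{bmatrix}15&8\\8&5\end{bmatrix}b_c ,$$

so $b_d=[1\;\;1]^T$ and $b_c=[1\;\;3]^T$. Hence $\|b_c-b_d\|_2/\|b_d\|_2=\sqrt2$, while $S_{\max}/S_{\min}-1=1$. By continuity the violation persists for nearby $\bar y$, and so has positive probability. $\square$

**Proof of Proposition 5:** Choose a continuous $\phi_1$ of unit $L^2$ norm that equals $1$ on an interval $I_1$ and $2$ on an interval $I_2$, both short and of positive length. Applying Gram–Schmidt to $\phi_1,1,x,x^2,\dots$ gives an orthonormal basis $\{\phi_e\}$ of continuous functions. Choose $\lambda_1>\lambda_2>\dots>0$ with $\sum_e\lambda_e\|\phi_e\|_\infty^2<\infty$. Then $\sum_e\lambda_e\phi_e(x)\phi_e(x')$ is a Mercer kernel with these eigenpairs.

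With probability $p:=|I_1|^{S^2}|I_2|^S>0$, all virtual locations fall in $I_1$ and all true locations fall in $I_2$. On this event every $m_i$ equals $1$, so $\bar d(\delta)=0$ for every $\delta$. On the other hand $m=4$ and, almost surely, $z\ne0$, so the relative error equals $3/(\kappa+4)>0$. The probability in (8) is therefore at most $1-p$, and (8) fails for $\delta<p$. $\square$

## References

[1] D. Varagnolo, G. Pillonetto, and L. Schenato, "Distributed parametric and nonparametric regression with on-line performance bounds computation," *Automatica*, vol. 48, no. 10, 2012.

[2] D. Varagnolo, G. Pillonetto, and L. Schenato, "Distributed consensus-based Bayesian estimation: sufficient conditions for performance characterization," in *American Control Conference*, 2010, pp. 3986–3991.

[3] D. Varagnolo, "Distributed parametric-nonparametric estimation in networked control systems," Ph.D. dissertation, University of Padova, 2011.

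[4] G. Pillonetto, L. Schenato, and D. Varagnolo, "Distributed multi-agent Gaussian regression via finite-dimensional approximations," arXiv:1708.00194, 2017.

[5] C. M. Theobald, "Generalizations of mean square error applied to ridge regression," *Journal of the Royal Statistical Society B*, vol. 36, pp. 103–106, 1974.

[6] R. W. Farebrother, "Further results on the mean square error of ridge regression," *Journal of the Royal Statistical Society B*, vol. 38, pp. 248–250, 1976.

[7] M. Hellkvist and A. Özçelikkale, "Model mismatch trade-offs in LMMSE estimation," arXiv:2105.11964, 2021.

[8] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[9] S. M. Kay, *Fundamentals of Statistical Signal Processing: Estimation Theory*. Prentice-Hall, 1993.
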